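\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\pa}{pa}

\title{Markovian Pandora's Box on Forests: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the \emph{Markovian} Pandora's Box problem of Yang, Zhang, Morgenstern and Xu. Boxes with nonnegative costs form a forest of rooted trees, and a box can be opened only after its parent. Each reward is drawn from a finite set according to the parent's reward, independently across branches. Their main theorem states that an optimal \emph{fully adaptive} strategy can be computed in polynomial time and space.

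We give a short, self-contained proof of this theorem. One recursion on step functions defines the reservation values. One integral inequality, modeled on Whittle's formula for bandits, shows that following them is optimal. The same recursion is also the algorithm, and takes $O(n^2k^3)$ arithmetic operations for $n$ boxes and $k$ reward values. The proof needs no exchange argument, no contraction of subtrees and no auxiliary stopping problem.
\end{abstract}

\section{Introduction}

A searcher who pays for every inspection has to decide where to look next and when to quit. Weitzman~\cite{w79} settled both questions for independent boxes. Each box receives a reservation value, and the searcher opens boxes in decreasing order of these values until the best reward found is at least every value that remains.

In many searches, however, one inspection both unlocks and predicts others. A prototype has to be built before its variants, and its quality says something about theirs.

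\medskip\noindent
\textbf{Markovian Pandora's Box}. Yang, Zhang, Morgenstern and Xu~\cite{yzmx25} describe both effects by a single directed graph. They show that on a forest, Weitzman's rule remains optimal once each box is given a \emph{generalized reservation value} (GRV) that depends on the reward of its parent.

\medskip\noindent
\textbf{The Difficulty of Branching}. The best order of inspection now depends on the rewards seen, and the natural dynamic program has exponentially many states. The proof in~\cite{yzmx25} first solves a single line. It then passes to several lines by a nine-case exchange argument for boxes with random costs, and to forests by repeatedly contracting subtrees. We treat the forest directly, and branching appears only as a product over the children of a box.

\subsection{Results}

We reprove the main theorem of~\cite{yzmx25} (their Theorem~1.1), with explicit bounds.

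\begin{theorem}[Optimal Strategy on Forests (Thm.~\ref{thm:opt}, Lem.~\ref{lem:grv} and Thm.~\ref{thm:time})]\label{thm:main}
Consider $n$ boxes with nonnegative costs on a forest of rooted trees, whose rewards take $k$ values and are Markov on the forest (Prob.~\ref{prob:main}). Opening an available box of largest GRV, for as long as that GRV exceeds the best reward in hand, maximizes the expected payoff over all fully adaptive strategies. This strategy can be computed and executed with $O(n^2k^3)$ arithmetic operations and comparisons, storing $O(n^2k^2)$ numbers.
\end{theorem}

For rational inputs, time and space are also polynomial in the bit model (Lem.~\ref{lem:bits}). A single line and a union of lines are special cases and need no separate argument. The approximation results of~\cite{yzmx25} for static transitions are a different matter, and we do not address them.

The idea is as follows. We attach to each box a function $F$ with values in $[0,1]$, and follow the product of these functions over the available boxes. Opening a box replaces its factor $F$, on average, by a smaller function $G$. We choose $F$ so that the area between $F$ and $G$ equals the cost of the box. The area under the product therefore falls, in expectation, by at most the cost paid. For the box of largest GRV, the other factors equal $1$ wherever $F$ and $G$ differ, so the area falls by exactly the cost.

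\subsection{Literature Review}

\textbf{Pandora's Box on Trees}. Boodaghians, Fusco, Lazos and Leonardi~\cite{bfll20} solved the case of independent rewards under tree constraints, by the route through lines that~\cite{yzmx25} later followed. Index theorems for branching bandits go back to Weiss~\cite{w88} and to Keller and Oldale~\cite{ko03}.

\medskip\noindent
\textbf{Capped Values}. Kleinberg, Waggoner and Weyl~\cite{kww16} account for the cost of a box by capping its reward at its reservation value. Bowers and Waggoner~\cite{bw24} define such capped values recursively along a line. Zhang~\cite{z26} extends the recursion to trees with prizes at the leaves, and proves that the index policy is optimal. This essentially covers the optimality part of Theorem~\ref{thm:main}, although not the running time. The proof has three steps: an amortized bound for every policy, tightness of that bound for the index policy, and a proof that the index policy maximizes the bound.

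\medskip\noindent
\textbf{Verification Proofs}. Whittle~\cite{w80} proved the Gittins index theorem by writing the optimal value as an integral of a product, with one factor for each arm, and checking Bellman's equation. Scully and Terenin~\cite[App.~A]{st25} give a version in terms of random surrogate values. The argument closest to ours is that of Vu, Choi, Ravindran and Fu~\cite{vcrf26}, for disjoint lines with positive costs. They relate capped values to a one-line stopping problem, and then verify that the expected maximum of the capped values satisfies Bellman's equation.

\medskip\noindent
\textbf{Relation to This Paper}. Neither the index nor the formula for the optimal value is new. Our function $F$ is the distribution function of the capped value in~\cite{bw24,z26,vcrf26}, and our potential has Whittle's form. On lines, inequality~\eqref{eq:key} is the inequality of~\cite{vcrf26} written as an integral.

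The simplification comes from defining the factors directly, by a recursion of their own. We never construct capped values, which depend on unopened boxes, so we never have to track the joint law of those boxes or determine which reward the strategy finally keeps. Nor do we analyze a stopping problem for a single arm. The probability that remains is one average over the next reward, and the recursion that proves optimality also gives the running time.

\section{Problem Formulation}

\subsection{Markovian Pandora's Box on a Forest}

\begin{problem}[Markovian Pandora's Box, Forest]\label{prob:main}
Boxes $1,\dots,n$ form a forest of rooted trees. Box $i$ has a set of children $\ch(i)$ and, unless it is a root, one parent $\pa(i)$. It has a known cost $c_i\ge 0$ and a hidden reward $R_i\in V=\{v_1,\dots,v_k\}$, where $0\le v_1<\dots<v_k$.
\begin{itemize}
\item \textbf{Order}: An unopened box is \emph{available} if it is a root or its parent has been opened. Only available boxes may be opened.
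\item \textbf{Markov rewards}: Each box has a known stochastic matrix $P_i$ indexed by $V$, and
\begin{equation}\label{eq:law}
\Pr[R_1=r_1,\dots,R_n=r_n]=\prod_{i=1}^n P_i(r_{\pa(i)},r_i).
\end{equation}
For a root $i$, every row of $P_i$ is the law of $R_i$, and we take the parent's reward to be $v_1$.
\end{itemize}
The searcher starts with a value $x_0\le v_k$ in hand. If she stops after opening the set $\mathcal O$, her payoff is
\[
\max\bigl(\{x_0\}\cup\{R_i:i\in\mathcal O\}\bigr)-\sum_{i\in\mathcal O}c_i .
\]
The aim is to maximize the expected payoff.
\end{problem}

With $x_0=0$, this is the forest model of~\cite{yzmx25} with two of its conventions written out. First, trees are directed away from their roots, as in the algorithm of their Section~5. Second, different branches are independent given their common ancestors. Their Lemma~4.3 and their contraction step both rely on this, and without it the matrices $P_i$ would not determine the instance.

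\subsection{Adaptive Strategies}

A \emph{fully adaptive} strategy decides at each step whether to stop or which available box to open. It may use everything observed so far, as well as private coins that are independent of the rewards.

\medskip\noindent
\textbf{Notations}. At any moment, $x$ denotes the best value in hand and $A$ the set of available boxes. For $i\in A$, we write $s_i$ for the reward of the parent of $i$, which is already known. Empty products equal $1$.

\medskip
We use~\eqref{eq:law} only through the following fact.

\begin{lemma}[Law of the Next Reward]\label{lem:next}
If a strategy opens box $i$ after a given history, then conditionally on that history, $R_i$ has law $P_i(s_i,\cdot)$.
\end{lemma}

\begin{proof}
Fix the coins. The history is then the event that the rewards in a certain set $\mathcal O$ take certain values. Each of $\mathcal O$ and $\mathcal O\cup\{i\}$ contains the parents of its members. Summing~\eqref{eq:law} over the rewards outside such a set, leaves first, removes exactly the factors of the boxes outside it. The ratio of the two marginals is $P_i(s_i,\cdot)$.
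\end{proof}

\section{Exact Optimization for Forest}

\subsection{Algorithm for Forest Constraint}

The strategy uses a table of numbers $\sigma_i(s)$, one for each box $i$ and each possible reward $s$ of its parent. The table is computed once, before any box is opened.

\begin{algorithm}[ht]
\caption{Reservation Rule, Forest}\label{alg:rule}
\begin{algorithmic}[1]
\Require The values $\sigma_i(s)$ of Def.~\ref{def:grv}.
\State $x\gets x_0$, \ $A\gets$ the set of roots.
\While{some $i\in A$ has $\sigma_i(s_i)>x$}
  \State Open a box $i\in A$ with the largest $\sigma_i(s_i)$. \Comment{Ties are broken arbitrarily}
  \State $x\gets\max\{x,R_i\}$, \ $A\gets(A\setminus\{i\})\cup\ch(i)$.
\EndWhile
\State \textbf{Return} $x$.
\end{algorithmic}
\end{algorithm}

\subsection{Generalized Reservation Value}

All functions of $t$ below are defined on $(-\infty,v_k]$.

\begin{definition}[Reservation Recursion]\label{def:grv}
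Proceeding from the leaves to the roots, define for each box $i$ and each $s\in V$
\begin{align}
G_{i,s}(t)&=\sum_{y\in V}P_i(s,y)\,\ind[y\le t]\prod_{j\in\ch(i)}F_{j,y}(t),\label{eq:G}\\
\sigma_i(s)&=\text{the smallest $z\le v_k$ such that }\int_z^{v_k}\bigl(1-G_{i,s}(t)\bigr)\,dt=c_i,\label{eq:sigma}\\
F_{i,s}(t)&=\begin{cases}G_{i,s}(t)&\text{if }t<\sigma_i(s),\\ 1&\text{if }t\ge\sigma_i(s).\end{cases}\label{eq:F}
\end{align}
\end{definition}

At a leaf, $G_{i,s}$ is the distribution function of the reward, and~\eqref{eq:sigma} is Weitzman's equation. Lemma~\ref{lem:grv} will show that $\sigma_i(s)$ is the GRV of~\cite{yzmx25} at every box. We write $h_{i,s}(z)$ for the integral in~\eqref{eq:sigma}.

\begin{lemma}[Properties of the Recursion]\label{lem:basic}
The recursion is well defined. Both $G_{i,s}$ and $F_{i,s}$ are right-continuous step functions with values in $[0,1]$. Each jump of $G_{i,s}$ lies in $V$ or at a value $\sigma_j(y)$ for a proper descendant $j$ of $i$. The only further point where $F_{i,s}$ can jump is $\sigma_i(s)$.
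\end{lemma}

\begin{proof}
Assume this for the children of $i$. The claims about $G_{i,s}$ follow because~\eqref{eq:G} is a convex combination of products of such step functions. Moreover, $G_{i,s}(t)=0$ for $t<v_1$. So $h_{i,s}$ is continuous and nonincreasing, vanishes at $v_k$, and tends to infinity as $z\to-\infty$. It therefore takes the value $c_i\ge0$ at a smallest point. The claims about $F_{i,s}$ follow from~\eqref{eq:F}.
\end{proof}

\subsection{Correctness and Running Time Analysis}

For an available box $j$, abbreviate $F_{j,s_j}$, $G_{j,s_j}$ and $\sigma_j(s_j)$ to $F_j$, $G_j$ and $\sigma_j$. The \emph{potential} of the current state is
\begin{equation}\label{eq:psi}
\Psi=v_k-\int_x^{v_k}\prod_{j\in A}F_j(t)\,dt .
\end{equation}

\begin{lemma}[One Step of the Search]\label{lem:step}
In every state, the following hold.
\begin{enumerate}
\item[(a)] $x\le\Psi$, with equality if $\sigma_j\le x$ for all $j\in A$.
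\item[(b)] Opening $i\in A$ increases $\Psi$ by at most $c_i$ in expectation. The expected increase is exactly $c_i$ if $\sigma_i\ge x$ and $\sigma_i\ge\sigma_j$ for all $j\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The integrand in~\eqref{eq:psi} is at most $1$. It equals $1$ on $[x,v_k]$ if all $\sigma_j\le x$.

(b) Let $Q=\prod_{j\in A\setminus\{i\}}F_j$. If box $i$ reveals $y$, then $x$ becomes $\max\{x,y\}$ and the children of $i$ take its place in $A$. The new potential is
\[
\Psi'=v_k-\int_x^{v_k}Q(t)\,\ind[y\le t]\prod_{j\in\ch(i)}F_{j,y}(t)\,dt .
\]
By Lemma~\ref{lem:next} and~\eqref{eq:G}, averaging over $y$ turns the integrand into $QG_i$. Using~\eqref{eq:F}, then $0\le Q\le1$, and then~\eqref{eq:sigma}, we obtain
\begin{equation}\label{eq:key}
\E[\Psi']-\Psi=\int_x^{v_k}Q\,(F_i-G_i)\,dt=\int_{\max\{x,\sigma_i\}}^{v_k}Q\,(1-G_i)\,dt\le\int_{\sigma_i}^{v_k}(1-G_i)\,dt=c_i .
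\end{equation}
Under the stated conditions, $\max\{x,\sigma_i\}=\sigma_i$ and $Q=1$ on $[\sigma_i,v_k]$, so equality holds.
\end{proof}

\begin{theorem}[Optimality of the Reservation Rule]\label{thm:opt}
In Prob.~\ref{prob:main}, every fully adaptive strategy has expected payoff at most the initial potential $\Psi_0$. Algorithm~\ref{alg:rule} has expected payoff exactly $\Psi_0$.
\end{theorem}

\begin{proof}
Fix a strategy. Let $\Psi_m$ and $C_m$ be the potential and the total cost after $m$ openings, both held constant once the strategy has stopped. At most $n$ boxes are opened, so
\[
\E[\text{payoff}]\le\E[\Psi_n-C_n]\le\E[\Psi_{n-1}-C_{n-1}]\le\dots\le\Psi_0 .
\]
The first inequality is Lemma~\ref{lem:step}(a), and the others are Lemma~\ref{lem:step}(b). Algorithm~\ref{alg:rule} stops only under the equality condition of~(a), and opens a box only under the equality condition of~(b). For this strategy, every inequality is therefore an equality.
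\end{proof}

Next, we check that Algorithm~\ref{alg:rule} is the strategy of~\cite{yzmx25}. Let $\Phi_{i,s}(x)$ be the optimal expected payoff when the searcher holds $x$, has access only to the subtree rooted at $i$, and the parent of $i$ has reward $s$. In~\cite{yzmx25}, the GRV of box $i$ is the smallest $x$ with $\Phi_{i,s}(x)=x$.

\begin{lemma}[Agreement with the GRV]\label{lem:grv}
The smallest $x$ with $\Phi_{i,s}(x)=x$ is $\sigma_i(s)$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:opt}, applied to the subtree, gives $\Phi_{i,s}(x)-x=\int_x^{v_k}(1-F_{i,s})\,dt$ for $x\le v_k$. This is zero for $x\ge\sigma_i(s)$. For $x<\sigma_i(s)$ it equals $h_{i,s}(x)-c_i$, which is positive by the minimality in~\eqref{eq:sigma}.
\end{proof}

If only $x\ge0$ is admitted, the GRV is $\max\{\sigma_i(s),0\}$. For $x_0=0$ this leads to the same decisions.

It remains to bound the running time. The point is that each pair $(i,s)$ creates at most one new jump location.

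\begin{theorem}[Polynomial Time and Space]\label{thm:time}
In Prob.~\ref{prob:main}, computing all values $\sigma_i(s)$ and running Algorithm~\ref{alg:rule} takes $O(n^2k^3)$ arithmetic operations and comparisons, and stores $O(n^2k^2)$ numbers.
\end{theorem}

\begin{proof}
Store a step function as the sorted list of its jump points and its values. Process the boxes from the leaves up, keeping a sorted list $S$ that consists of $V$ and the reservation values of the boxes already processed. Then $|S|\le N:=k+nk$. By Lemma~\ref{lem:basic}, when we reach box $i$, all functions in~\eqref{eq:G} jump only at points of $S$.

Tabulating the $k$ products in~\eqref{eq:G} on $S$ takes $O((1+|\ch(i)|)kN)$ operations. Tabulating the $k$ functions $G_{i,s}$ takes $O(k^2N)$ more.

For each $s$, the function $h_{i,s}$ is linear between consecutive points of $S$ and to the left of $\min S$. One scan from right to left finds the smallest $u\in S$ with $h_{i,s}(u)\le c_i$. Let $g$ be the value of $G_{i,s}$ just to the left of $u$. Then $g<1$, since either $h_{i,s}$ exceeds $c_i$ at the preceding point of $S$, or there is no such point and $g=0$. Hence
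\[
\sigma_i(s)=u-\frac{c_i-h_{i,s}(u)}{1-g}.
\]
The scan, writing down $F_{i,s}$, and inserting $\sigma_i(s)$ into $S$ cost $O(N)$ for each $s$.

Since $\sum_i|\ch(i)|<n$, the total is $O(nk^2N)=O(n^2k^3)$ operations. The stored functions occupy $O(nkN)=O(n^2k^2)$ numbers. Finally, Algorithm~\ref{alg:rule} opens at most $n$ boxes and makes $O(n)$ comparisons for each decision.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}

We have derived the main theorem of~\cite{yzmx25}, for finitely supported Markov rewards on a forest of rooted trees, from the recursion~\eqref{eq:G}--\eqref{eq:F}. Optimality follows from inequality~\eqref{eq:key}, and efficiency from counting jumps. The forest structure is what makes this possible: opening a box changes its own factor in the potential and leaves the factors of the other available boxes alone.

\appendix

\section{More Details from Running Time Analysis}

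In~\cite{yzmx25}, polynomial time means polynomial in $n$ and $k$, which is what Theorem~\ref{thm:time} provides. Here we show in addition that the nested divisions in the recursion do not produce long numbers.

\begin{lemma}[Bit Complexity]\label{lem:bits}
If the input to Prob.~\ref{prob:main} is rational, every number computed in the proof of Theorem~\ref{thm:time} has length polynomial in the length of the input.
\end{lemma}

\begin{proof}
Let $D$ be the product of all denominators in the input. For a step function $f$, write $\Delta f(z)=f(z)-f(z^-)$. Say that $f$ has \emph{order} $m$ if
\[
D^m f(z)\in\mathbb Z\quad\text{and}\quad D^{m+1}z\,\Delta f(z)\in\mathbb Z\qquad\text{for all }z\le v_k .
\]
The indicator $\ind[y\le t]$ has order $0$ for $y\in V$. Orders add under products, because $\Delta(fg)(z)=f(z)\Delta g(z)+g(z^-)\Delta f(z)$. Averaging functions of order $m$ with weights $P_i(s,\cdot)$ gives a function of order $m+1$.

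We claim that $G_{i,s}$ and $F_{i,s}$ have order $m$, where $m$ is the number of boxes in the subtree rooted at $i$. Assume this for the children of $i$, and drop the subscripts. The rules above give the claim for $G$. The function $F$ agrees with $G$ below $\sigma$ and equals $1$ from $\sigma$ on, so only its jump $p=1-G(\sigma^-)$ at $\sigma$ needs checking. Since $G(v_k)=1$, we have $1-G(t)=\sum_{z>t}\Delta G(z)$. Equation~\eqref{eq:sigma} thus reads $\sum_{z\ge\sigma}(z-\sigma)\Delta G(z)=c_i$, that is,
\[
\sigma p=\sum_{z\ge\sigma}z\,\Delta G(z)-c_i .
\]
Hence $D^{m+1}\sigma p$ is an integer, which proves the claim.

The minimality of $\sigma$ gives $p>0$, so $D^{m+1}p$ is an integer between $1$ and $D^{m+1}$. Therefore $\sigma$ has denominator at most $D^{n+1}$. Also $-c_i\le\sigma\le v_k$, because $G$ vanishes on the negative reals. All jump points and function values thus have polynomial length. So do the partial products and sums in~\eqref{eq:G}, which lie in $[0,1]$ and have denominators dividing $D^n$. Each value $h_{i,s}(u)$ is a sum of at most $N$ products of an interval length and a value of $1-G_{i,s}$, so it has polynomial length too.
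\end{proof}

\end{document}
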